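# Sharp limits on the delay of monitoring procedures for causal time series with semi-strong noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how fast a parameter change can be detected in a contracting causal model (such as AR(∞), ARCH(∞) or GARCH), when $n$ historical observations are available and the change occurs at a time $O(n)$. False alarms must be controlled for every stationary ergodic noise with conditional mean 0, conditional variance 1 and $E|\xi_0|^r\le\kappa$, where $r\ge4$. If the change keeps the conditional mean and lowers the volatility, the minimax delay at small levels is of order $n^{2/r}$, and we find its exact constant as the level tends to 0. The lower bound holds even if both parameters are known and speed is required only for iid Gaussian noise. It is attained by a procedure that knows neither parameter. For noises with full conditional support, this procedure detects every other change with logarithmic delay. With four moments, the exponent $1/2$ obtained by Bardet and Kengne for iid noise therefore cannot be lowered by any procedure valid on this larger class.

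*Keywords:* Sequential change detection; Causal processes; Semi-strong GARCH; Detection delay; Minimax lower bound.

## 1 Introduction

In the monitoring scheme of Chu *et al.* [8], a model is fitted to $n$ stable observations and then checked against each new one. The probability of ever raising a false alarm is fixed, and procedures are compared through their detection delay. The following informal example describes the difficulty studied here.

**Example 1.1 (A quiet period).** Returns that should have variance 1 appear to have variance $1/2$ for $m$ days. The volatility may have changed. It is also possible that each day carried a probability $1/m$ of a shock with square about $m/2$, and that no shock occurred. The conditional variance was then still 1. One such period every $n$ days adds only about $m^2/(4n)$ to the fourth moment. A bound on the kurtosis thus cannot exclude the second explanation until $m$ is of order $\sqrt n$.

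Monitoring procedures were developed for GARCH processes by Berkes *et al.* [5], and for a large class of causal processes by Bardet and Kengne [2]. The latter compare quasi-maximum likelihood estimators computed on the historical sample and on recent windows. For iid noise with four moments, they bound the delay by $O_P(n^{1/2+\varepsilon})$.

Much shorter delays have since been obtained for changes in a mean. Kutta and Dörnemann [14] lower the exponent by using Hölder weights. Logarithmic delays are proved by Yu *et al.* [21] for independent sub-Gaussian data and by Tang *et al.* [20] for independent heavy-tailed data. Bastian and Kutta [4] obtain them under weak dependence, and also treat moments of low order. The lower bounds known to us for a detectable change of fixed size come from Kullback–Leibler information and are logarithmic [15, 20, 21]. This suggests that $\sqrt n$ is only a weakness of one detector.

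We show that it is the true limit under the noise conditions for which quasi-likelihood is designed. Write $\mathbf X_t=(X_{t-1},X_{t-2},\dots)$ and consider the causal class of [2, 3]:
$$X_t=f_\theta(\mathbf X_t)+M_\theta(\mathbf X_t)\,\xi_t,\qquad \theta\in\Theta. \tag{1}$$
The Gaussian quasi-likelihood score is a martingale difference as soon as
$$E(\xi_t\mid\mathcal F_{t-1})=0,\qquad E(\xi_t^2\mid\mathcal F_{t-1})=1, \tag{2}$$
where $\mathcal F_t=\sigma(\xi_s,\ s\le t)$. Such noises are called *semi-strong* [10], and they are a standard setting for GARCH estimation [12, 16]. We test

**H₀:** (1) holds with $\theta=\theta_0$ for all $t$;

**H₁:** for some $k^*>n$, (1) holds with $\theta_0$ for $t\le k^*$ and with $\theta_1\ne\theta_0$ for $t>k^*$.

Call the change a *volatility drop* if $f_{\theta_1}=f_{\theta_0}$ and $M_{\theta_1}\le M_{\theta_0}$ everywhere. Let $\delta$ be the mean relative loss of conditional variance. Suppose that the level $\alpha$ must hold for all stationary ergodic semi-strong noises with $E\xi_0^4\le\kappa$. We prove that, for Gaussian noise and a drop at an unknown time in $(n,n+Tn]$, the best possible delay is asymptotically
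$$\frac1\delta\sqrt{\frac{(\kappa-1)Tn}{\alpha}}\;\big(1+O(\sqrt\alpha)\big).$$
Theorem 3.3 gives the corresponding formula for every moment order $r\ge4$. Theorem 3.2 shows that volatility drops are the only slow changes. For a decrease in scale, Theorem 3.4 shows that the obstruction remains when level and delay are only required asymptotically for each fixed noise. These lower bounds say nothing about procedures that need only be valid for independent noise, or under quantitative weak dependence.

Several ingredients have earlier sources. Hiding a moment in a rare event goes back to Bahadur and Savage [1]. The closest probabilistic result is that of Lesigne and Volný [17], who showed that stationary martingale differences can have much heavier large deviations than iid variables. Our least favourable noise is related in spirit to the single-jump martingale of Dubins and Gilat [11].

Section 2 gives the assumptions. Section 3 presents the procedure, its asymptotic behaviour and the lower bounds. The proofs are in Section 4.

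## 2 Assumptions and definition of the historical confidence set

### 2.1 Assumptions on the models and on the noise

Let $\Theta\subset\mathbb R^d$ be compact. Fix $\gamma\in\{1,2\}$ and positive numbers $a_j$ with $\sum_{j\ge1}ja_j<\infty$. On $\mathcal X=\{x:\sum_j a_j|x_j|^\gamma<\infty\}$ put
$$\Delta(x,y)=\sum_{j\ge1}a_j|x_j^\gamma-y_j^\gamma|.$$
The functions $f_\theta(x)$ and $M_\theta(x)$ are defined for $x\in\mathcal X$ and are continuous in $\theta$. The next three assumptions hold throughout the paper.

**Assumption D:** $\inf_{\theta,x}M_\theta(x)>0$.

**Assumption K:** For each $\theta$ there are numbers $a_j(\theta)\in[0,a_j]$ with $\sum_ja_j(\theta)<1$ and
$$|f_\theta(x)-f_\theta(y)|+|M_\theta^\gamma(x)-M_\theta^\gamma(y)|\le\sum_ja_j(\theta)|x_j^\gamma-y_j^\gamma|.$$
If $\gamma=2$ (the ARCH-type case), then $f_\theta\equiv0$.

**Assumption Id:** The map $\theta\mapsto(f_\theta,M_\theta)$ is injective.

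The decay $a_j=O(j^{-\ell})$ with $\ell>2$, used in [2], implies our summability condition. We write $f_i,M_i$ for $f_{\theta_i},M_{\theta_i}$.

Fix $r\ge4$ and put
$$p=r/2,\qquad c_p=(p-1)^{p-1}.$$
Let $\mathcal S$ be the class of stationary ergodic noises satisfying (2) with $E|\xi_0|^r<\infty$. Let $\mathcal S(\kappa)$ be the subclass with $E|\xi_0|^r\le\kappa$. A noise in $\mathcal S$ is *regular* if the conditional law of $\xi_0$ given its past has support $\mathbb R$ almost surely. The letter $\eta$ always denotes iid $\mathcal N(0,1)$ noise, and $\kappa_0=E|\eta_0|^r$.

Up to the change, $X$ is the stationary solution of (1) given by Lemma 4.1. We write $P_k^\xi$ for the probability with noise $\xi$ and $k^*=k$, and $P_\infty^\xi$ for the probability under H₀. For a volatility drop, define
$$\delta=\delta(\xi)=1-E\Big[M_1^2(\widetilde{\mathbf X}_0)\big/M_0^2(\widetilde{\mathbf X}_0)\Big],$$
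where $\widetilde X$ is the stationary solution with parameter $\theta_1$ and noise $\xi$. If $\xi$ is regular, then $\delta>0$ by Id and Lemma 4.1(iii).

### 2.2 Two examples

1. **AR(∞) processes.** Let $f_\theta(x)=\sum_j\varphi_j(\theta)x_j$ and $M_\theta\equiv\sigma(\theta)>0$, with a continuous injective parametrization. The assumptions hold with $\gamma=1$ if $\sum_j|\varphi_j(\theta)|<1$ and $\sum_jj\sup_\theta|\varphi_j(\theta)|<\infty$. The volatility drops are the changes in which $\sigma$ decreases and nothing else moves. For them, $\delta=1-\sigma^2(\theta_1)/\sigma^2(\theta_0)$.

2. **GARCH(1,1) processes.** Let $M_\theta^2(x)=\alpha_0/(1-\beta_1)+\alpha_1\sum_j\beta_1^{j-1}x_j^2$, where $\alpha_0,\alpha_1>0$, $\beta_1\ge0$ and $\alpha_1+\beta_1<1$ on $\Theta$. The assumptions hold with $\gamma=2$. Any change in which no coefficient increases is a volatility drop. Multiplying $(\alpha_0,\alpha_1)$ by $\rho^2$ gives $M_1=\rho M_0$.

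### 2.3 The historical confidence set

Let $\widehat{\mathbf X}_t=(X_{t-1},\dots,X_1,0,0,\dots)$, and define the residuals
$$\widehat e_t(\theta)=\big(X_t-f_\theta(\widehat{\mathbf X}_t)\big)\big/M_\theta(\widehat{\mathbf X}_t).$$
Let $(\phi_i)_{i\ge1}$ enumerate the polynomials with rational coefficients in finitely many of the variables $\arctan(x_j^\gamma)$. Each $\phi_i$ is Lipschitz for $\Delta$. Under any law on $\mathcal X$, every bounded measurable function of $(x_j^\gamma)_j$ is a limit in probability of such polynomials.

Put $\widehat\phi_i^{\,t}=\phi_i(\widehat{\mathbf X}_t)$ and $v_n=\lceil\log n\rceil$. In the spirit of conditional moment tests [6], define
$$\widehat\Theta_n=\Big\{\theta\in\Theta:\ \max_{i\le v_n}\Big(\Big|\sum_{t=1}^n\widehat e_t(\theta)\sin\widehat\phi_i^{\,t}\Big|+\Big|\sum_{t=1}^n(\widehat e_t^{\,2}(\theta)-1)\sin\widehat\phi_i^{\,t}\Big|\Big)\le n^{3/4}\Big\}.$$

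## 3 The monitoring procedure and asymptotic results

### 3.1 The monitoring procedure

We use two detectors. The first is a nonlinear variant of Page's recursion [18], aimed at volatility drops. Let $A_k=\sqrt{v_n}$ if $v_n$ divides $k-n$, and $A_k=0$ otherwise. Put $V_n(\theta)=0$ and, for $k>n$,
$$V_k(\theta)=\Big(V_{k-1}(\theta)+p\,V_{k-1}(\theta)^{1-1/p}\big(1-\widehat e_k^{\,2}(\theta)\big)\Big)_++A_k .$$
When $V_k$ is large, $V_k^{1/p}$ has increments close to $1-\widehat e_k^{\,2}$. The terms $A_k$ bring it into that range at a negligible cost in level.

The second detector handles the other changes. It follows the e-process approach of [13, 19]:
$$G_k(\theta)=\max_{1\le i,j\le v_n}\ \max_{n\le\ell<k}\ \frac1{\ell^2}\prod_{t=\ell+1}^k\Big(1-2^{-j}+2^{-j}\big(\widehat e_t(\theta)\cos\widehat\phi_i^{\,t}+\sin\widehat\phi_i^{\,t}\big)^2\Big).$$

**Assumption B:** The boundary $b:[1,\infty)\to(0,\infty)$ is continuous and non-decreasing, and $\int_1^\infty b^{-p}<\infty$.

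The stopping time is
$$\tau(n)=\inf\big\{k>n:\ \text{every }\theta\in\widehat\Theta_n\text{ satisfies }V_k(\theta)>n\,b^p(k/n)\text{ or }G_k(\theta)>1\big\}.$$
Its purpose is to show that the lower bounds are attained. We make no claim about its finite-sample performance.

### 3.2 Asymptotic behaviour under the null hypothesis

**Theorem 3.1.** *Under Assumption B, for every $\theta_0\in\Theta$ and $\kappa>1$,*
$$\limsup_{n\to\infty}\ \sup_{\xi\in\mathcal S(\kappa)}P_\infty^\xi\{\tau(n)<\infty\}\le c_p(\kappa-1)\int_1^\infty b(u)^{-p}\,du .$$

### 3.3 Asymptotic behaviour under the alternative hypothesis

**Theorem 3.2.** *Assume B. Let $\xi$ be regular, $\theta_1\neq\theta_0$, and $k^*=k^*(n)>n$ with $k^*/n\to u\in[1,\infty)$.*

*(i) If the change is a volatility drop, then for every $\varepsilon>0$,*
$$P^\xi_{k^*}\big\{\tau(n)\le k^*+(1+\varepsilon)\,\delta^{-1}b(u)\,n^{2/r}\big\}\to1 .$$

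*(ii) Otherwise, $P^\xi_{k^*}\{\tau(n)\le k^*+c\log n\}\to1$ for some constant $c$.*

Knowledge of $\kappa$ is not needed if the level is only required for each fixed noise.

**Corollary 3.1.** *For each $\alpha\in(0,1)$ there are stopping times $\tau'(n)$, depending neither on the parameters nor on the noise, such that for every regular $\xi\in\mathcal S$:*

- *$\limsup_nP^\xi_\infty\{\tau'(n)<\infty\}\le\alpha$;*
- *$(\tau'(n)-k^*)_+=O_P(n^{2/r})$ for every change at a time $n<k^*=O(n)$.*

### 3.4 Lower bounds on the detection delay

Fix a volatility drop $(\theta_0,\theta_1)$, $T>0$ and $\kappa\ge\kappa_0$. Let $d_n(\alpha)$ be the smallest integer $m\ge0$ for which some stopping time $\tau>n$ of $(X_t)_{t\ge1}$ satisfies
$$\sup_{\xi\in\mathcal S(\kappa)}P_\infty^\xi\{\tau<\infty\}\le\alpha,\qquad\min_{n<k\le n+Tn}P_k^\eta\{\tau\le k+m\}\ge1-\alpha. \tag{3}$$
Here $\tau$ may depend on $\theta_0,\theta_1,\kappa$ and $T$, and it has to be fast only for Gaussian noise.

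**Theorem 3.3.** *Let*
$$\Lambda=\frac1{\delta(\eta)}\Big(\frac{(p-1)^{p-1}(\kappa-1)T}{\alpha}\Big)^{1/p}.$$
*There is a constant $C_*=C_*(r,\kappa,T)$ such that, for all $\alpha\in(0,1)$,*
$$(1-C_*\alpha^{2/r})\,\Lambda\le\liminf_{n\to\infty}\frac{d_n(\alpha)}{n^{2/r}}\le\limsup_{n\to\infty}\frac{d_n(\alpha)}{n^{2/r}}\le\Lambda .$$
*The upper bound is obtained from $\tau(n)$, with boundaries that do not depend on $(\theta_0,\theta_1)$.*

The least favourable noise in this theorem depends on $n$. The next result uses a single noise. Let $\mathcal S_0$ consist of the noises in $\mathcal S$ of the form $\sigma_t\eta_t$, where $(\sigma_t)$ is stationary, finitely dependent, independent of $\eta$, and takes finitely many positive values. These noises are regular and sub-Gaussian.

**Theorem 3.4.** *Assume that $f_1=f_0$ and $M_1=\rho M_0$ for a constant $\rho\in(0,1)$. Let $\tau_n>n$ be stopping times such that $(\tau_n-k^*)_+=o_P(n^{2/r})$ under $P_{k^*}^\xi$, for each $\xi\in\mathcal S_0$ and each sequence $n<k^*=O(n)$. Then, for every $\kappa>\kappa_0$, there is a regular noise $\xi\in\mathcal S(\kappa)$ with*
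$$\limsup_{n\to\infty}P_\infty^\xi\{\tau_n<\infty\}=1 .$$

Thus $O_P$ cannot be replaced by $o_P$ in Corollary 3.1 whenever the model contains a decrease in scale.

**Remark 3.1.** Take $r=4$ and the scale model $X_t=\sqrt\theta\,\xi_t$, with $\Theta$ an interval. The quasi-maximum likelihood estimator $\widehat\theta_{\ell,k}$ is the mean of $X_\ell^2,\dots,X_k^2$, projected on $\Theta$. Put $S_j=\sum_{t=1}^j(X_t^2-\theta_0)$. Without its studentizing factor, the detector of [2] is
$$\sqrt n\,\frac{k-\ell}k\,|\widehat\theta_{\ell,k}-\widehat\theta_{1,n}|\le\frac{2\sqrt n}k\max_{j\le k}|S_j|+\frac{|S_n|}{\sqrt n}.$$
Under H₀, Doob's inequality on the blocks $2^in<k\le2^{i+1}n$ bounds its supremum in $L^2$, uniformly on $\mathcal S(\kappa)$. A large constant threshold therefore has level $\alpha$ on $\mathcal S(\kappa)$, and the window $\ell=k^*+1$ gives a delay $O_P(\sqrt n)$. In this model, the detector of [2] is rate-optimal for volatility drops.

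## 4 Proofs of the main results

Below, $C$ denotes constants that may depend on the model, on $r$ and on $(\theta_0,\theta_1)$, but not on the noise, $n$ or $k^*$. By D and K, uniformly in $\theta$,
$$|f_\theta(x)-f_\theta(y)|+|M_\theta(x)-M_\theta(y)|+|\log M_\theta(x)-\log M_\theta(y)|\le C\Delta(x,y). \tag{4}$$
We start with three lemmas. The first uses the contraction argument of [9, 3].

**Lemma 4.1.** *(i) For $\xi\in\mathcal S$ and $\theta\in\Theta$, equation (1) has a unique adapted $L^2$-bounded solution on $\mathbb Z$. It is a time-invariant function of $(\xi_t,\xi_{t-1},\dots)$, hence stationary and ergodic. For $\theta\in\{\theta_0,\theta_1\}$, and for the process with a change, $\sup_tEX_t^2\le C_0$, where $C_0$ depends neither on $\xi$ nor on $k^*$.*

*(ii) Let $X,Y,\zeta$ be adapted to a filtration $(\mathcal F_t)$, with $E(\zeta_t^2\mid\mathcal F_{t-1})\le1$, and with $EX_t^2,EY_t^2\le C_0$ for $t\le t_0$. Suppose that, for $t>t_0$, both $X$ and $Y$ satisfy (1) with noise $\zeta$ and the same $\theta\in\{\theta_0,\theta_1\}$. Then, for $B\ge0$,*
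$$\sum_{t>t_0+B}E\Delta(\mathbf X_t,\mathbf Y_t)\le\omega(B),$$
*where $\omega$ is finite, depends only on the model and on $(\theta_0,\theta_1)$, and tends to 0 at infinity.*

*(iii) If $\xi$ is regular and $X$ is the solution in (i), then $\mathbf X_0$ falls in each non-empty $\Delta$-open set with positive probability.*

**Proof.** For adapted $X$, put $X_t^+=f_\theta(\mathbf X_t)+M_\theta(\mathbf X_t)\zeta_t$. Conditioning on $\mathcal F_{t-1}$ and using K gives
$$\|(X_t^+)^\gamma-(Y_t^+)^\gamma\|_{2/\gamma}\le\sum_ja_j(\theta)\|X_{t-j}^\gamma-Y_{t-j}^\gamma\|_{2/\gamma}. \tag{5}$$

(i) Take $\zeta=\xi$. The map $X^\gamma\mapsto(X^+)^\gamma$ is a contraction for the norm $\sup_t\|\cdot\|_{2/\gamma}$. Iterating it from 0 gives the solution, its representation and its bound. After a change, the bound follows by induction from (5) with $Y=0$.

(ii) Let $u_i=2(1+C_0)$ for $i\le0$ and $u_i=\sum_ja_j(\theta)u_{i-j}$ for $i\ge1$. By (5), $E|X_t^\gamma-Y_t^\gamma|\le u_{t-t_0}$. Summing the recursion gives, for every $I$,
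$$\Big(1-\sum_ja_j(\theta)\Big)\sum_{i=1}^Iu_i\le u_0\sum_jja_j .$$
Hence $\sum_{i\ge1}\sum_ja_ju_{i-j}<\infty$. Take for $\omega(B)$ the tail $i>B$ of this series, maximized over the two values of $\theta$.

(iii) Fix $x\in\mathcal X$ and $\varepsilon>0$. For large $q$, the event $\{\sum_{j>q}a_j|X_{-j}^\gamma-x_j^\gamma|<\varepsilon\}$ has positive probability, by Markov's inequality. By regularity, $X_{-q},\dots,X_{-1}$ then fall successively in any prescribed open intervals with positive conditional probability. ∎

Put $\Delta_t=\Delta(\mathbf X_t,\widehat{\mathbf X}_t)=\sum_{j\ge t}a_j|X_{t-j}|^\gamma$. These variables are $\mathcal F_0$-measurable, and
$$\sum_{t>n}E\Delta_t\le C\sum_{j>n}ja_j=:\epsilon_n^2\longrightarrow0. \tag{6}$$
In particular, $\sum_{t\ge1}\Delta_t$ is bounded in $L^1$ uniformly in the noise. Before the change, (4) gives
$$|\widehat e_t(\theta_0)-\xi_t|\le C\Delta_t(1+|\xi_t|),\qquad|\widehat e_t^{\,2}(\theta_0)-\xi_t^2|\le C(\Delta_t+\Delta_t^2)(1+\xi_t^2). \tag{7}$$

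**Lemma 4.2.** *(i) $\sup_{\xi\in\mathcal S(\kappa)}P^\xi_\infty\{\theta_0\notin\widehat\Theta_n\}\to0$.*

*(ii) If $\xi$ is regular, then for each $\varepsilon>0$, almost surely $\widehat\Theta_n\subset\{\|\theta-\theta_0\|\le\varepsilon\}$ for large $n$. Moreover,*
$$\widehat\kappa_n:=\inf_{\theta\in\widehat\Theta_n}\frac1n\sum_{t=1}^n|\widehat e_t(\theta)|^r\xrightarrow{\ P\ }E|\xi_0|^r .$$

**Proof.** (i) Replace $\widehat e_t(\theta_0)$ by $\xi_t$ in the sums defining $\widehat\Theta_n$. By (6), (7) and Markov's inequality conditionally on $\mathcal F_0$, the error is $O_P(1)$, uniformly in $i$ and $\xi$. The $2v_n$ new sums are martingales with variance at most $\kappa n$. By Chebyshev's inequality, the probability that one of them exceeds $n^{3/4}/4$ in absolute value is $O(v_nn^{-1/2})$.

(ii) Let $e_t(\theta)=(X_t-f_\theta(\mathbf X_t))/M_\theta(\mathbf X_t)$ and $\bar e_t=\sup_\theta|e_t(\theta)|$, which is in $L^2$. By (4), $\sup_\theta|\widehat e_t(\theta)-e_t(\theta)|\le C\Delta_t(1+\bar e_t)$, and $\Delta_t\to0$ almost surely. By the ergodic theorem in $C(\Theta)$, for each $i$ the two sums divided by $n$ converge almost surely, uniformly in $\theta$, to the continuous functions
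$$E[e_0(\theta)\sin\phi_i(\mathbf X_0)]\quad\text{and}\quad E[(e_0^2(\theta)-1)\sin\phi_i(\mathbf X_0)].$$
All these functions vanish at any limit point $\theta$ of points $\theta_n\in\widehat\Theta_n$.

The conditional expectations of $e_0(\theta)$ and $e_0^2(\theta)-1$ given $\mathcal F_{-1}$ are
$$\frac{f_0-f_\theta}{M_\theta}(\mathbf X_0)\quad\text{and}\quad\frac{(f_0-f_\theta)^2+M_0^2}{M_\theta^2}(\mathbf X_0)-1.$$
Approximating $\pi/2$ times their signs by the $\phi_i$ shows that both vanish almost surely. Lemma 4.1(iii) and Id give $\theta=\theta_0$.

The upper bound on $\widehat\kappa_n$ follows from (i), (7) and the ergodic theorem. For the lower bound, apply the uniform ergodic theorem to $\min(|e_t(\theta)|^r,K)$, use that $\widehat\Theta_n$ shrinks to $\theta_0$, and let $K\to\infty$. ∎

The last lemma shows that a reduced noise imitates a volatility drop in total variation, despite the infinite memory.

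**Lemma 4.3.** *Let $(\theta_0,\theta_1)$ be a volatility drop. Let $\xi$ and $\xi^\circ=(\sigma_t\eta_t)$ belong to $\mathcal S$, be adapted to a common filtration $(\mathcal F_t)$, and satisfy (2) for it. Assume that $\sigma_t\ge\underline\sigma$ for a constant $\underline\sigma\in(0,1]$, and that $(\eta_t)_{t\ge1}$ is independent of $\mathcal G=\mathcal F_0\vee\sigma(\sigma_t,\ t\in\mathbb Z)$.*

*Let $X$ have noise $\xi$ and no change. Let $Y$ have noise $\xi^\circ$ and a change at $k\ge1$. Put $\rho_t=1$ for $t\le k$ and $\rho_t=(M_1/M_0)(\mathbf Y_t)$ for $t>k$. For an integer $B\ge0$, define*
$$X'_t=X_t\quad(t\le-B),\qquad X_t'=f_0(\mathbf X_t')+M_0(\mathbf X'_t)\,\rho_t\,\xi_t^\circ\quad(t>-B).$$
*Then the laws of $(X'_t)_{t\ge1}$ and $(Y_t)_{t\ge1}$ are at total variation distance at most $C(\omega(B)/\underline\sigma)^{1/2}$.*

**Proof.** After time $-B$, both $X'$ and $Y$ satisfy (1) with parameter $\theta_0$ and noise $\rho_t\xi_t^\circ$. Since $\rho_t\le1$, Lemma 4.1(ii) gives $\sum_{t\ge1}E\Delta(\mathbf X'_t,\mathbf Y_t)\le\omega(B)$.

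Work conditionally on $\mathcal G$. Each of the vectors $(X'_1,\dots,X'_{t-1})$ and $(Y_1,\dots,Y_{t-1})$ generates the same $\sigma$-field as $(\eta_1,\dots,\eta_{t-1})$. Given its past, $X_t'$ is thus normal with mean $f_0(\mathbf X'_t)$ and standard deviation $M_0(\mathbf X_t')\rho_t\sigma_t$.

Now evaluate the transition kernel of $Y$ at the same values $X'_1,\dots,X'_{t-1}$, and put $\mathbf Z_t=(X'_{t-1},\dots,X_1',Y_0,Y_{-1},\dots)$. This kernel is normal with mean $f_0(\mathbf Z_t)$. Its standard deviation is $M_0(\mathbf Z_t)\sigma_t$ for $t\le k$ and $M_1(\mathbf Z_t)\sigma_t$ for $t>k$.

Both $\Delta(\mathbf Z_t,\mathbf X'_t)$ and $\Delta(\mathbf Z_t,\mathbf Y_t)$ are at most $\Delta(\mathbf X_t',\mathbf Y_t)$. Also,
$$d_{TV}\big(\mathcal N(\mu,s^2),\mathcal N(\mu',s'^2)\big)\le|\mu-\mu'|/s'+|\log(s/s')|.$$
By (4), the distance $\pi_t$ between the two kernels is at most $C\Delta(\mathbf X'_t,\mathbf Y_t)/\underline\sigma$.

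Couple the two processes maximally at each step, as long as they agree. Since $\pi_t$ is predictable, the first disagreement occurs at a time $t$ with $\pi_1+\dots+\pi_t\le\varepsilon$ with probability at most $\varepsilon$. The total variation distance is therefore at most
$$\varepsilon+P\Big\{\sum_{t\ge1}\pi_t>\varepsilon\Big\}\le\varepsilon+\frac{C\omega(B)}{\underline\sigma\,\varepsilon}.$$
It remains to optimize over $\varepsilon$. ∎

### Proof of Theorem 3.1

By Lemma 4.2(i), it suffices to study the detectors at $\theta_0$, which we omit from the notation. All $o(1)$ terms are uniform in $k$ and in $\xi\in\mathcal S(\kappa)$.

For $z\ge0$ we have $\max_{R\ge0}(pR^{p-1}z-R^p)=c_pz^p$. Hence, for $v\ge0$ and $y\in\mathbb R$,
$$(v+pv^{1-1/p}y)_+\le v+pv^{1-1/p}y+c_p(-y)_+^p. \tag{8}$$
Since $p\ge2$, we also have $x^p\ge1+p(x-1)+(x-1)_+^p$ for $x\ge0$. This gives $E(\xi_0^2-1)_+^p\le\kappa-1$.

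By (6), the event $\Omega_n=\{\sum_{t>n}\Delta_t\le\epsilon_n\}\in\mathcal F_0$ has probability at least $1-\epsilon_n$. By (7), for $k>n$,
$$E(1-\widehat e_k^{\,2}\mid\mathcal F_{k-1})\le C\Delta_k\ \text{ on }\Omega_n,\qquad E\big[\mathbf 1_{\Omega_n}(\widehat e_k^{\,2}-1)_+^p\big]\le\kappa-1+o(1). \tag{9}$$

We now argue as in Chow's inequality [7]. Let $g_k=nb^p(k/n)$ and $\tau_V=\inf\{k>n:V_k>g_k\}$. Since $g_k$ is non-decreasing,
$$V_k/g_k-V_{k-1}/g_{k-1}\le(V_k-V_{k-1})/g_k.$$
On $\{\tau_V\ge k\}$ we have $V_{k-1}^{1-1/p}/g_k\le g_n^{-1/p}$. Sum the increments up to $\min(\tau_V,K)$, take expectations on $\Omega_n$ using (8) and (9), and let $K\to\infty$. This yields
$$P(\Omega_n,\ \tau_V<\infty)\le Cg_n^{-1/p}\epsilon_n+\sum_{k>n}\frac{c_p(\kappa-1)+o(1)+A_k}{g_k}.$$
By monotonicity, $\sum_{k>n}1/g_k\le\int_1^\infty b^{-p}$ and $\sum_{k>n}A_k/g_k\le v_n^{-1/2}\int_1^\infty b^{-p}$. The first detector therefore contributes the announced bound.

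On $\Omega_n$, (2) and (7) show that each factor in $G_k$ has conditional mean at most $1+C\Delta_t$. The maximal inequality for non-negative supermartingales gives
$$P\Big(\Omega_n,\ \sup_kG_k>1\Big)\le e^{C\epsilon_n}v_n^2\sum_{\ell\ge n}\ell^{-2}\longrightarrow0.\qquad∎$$

### Proof of Theorem 3.2

Let $\widetilde X$ be the stationary solution with parameter $\theta_1$ and noise $\xi$. Put $\widetilde e_t(\theta)=(\widetilde X_t-f_\theta(\widetilde{\mathbf X}_t))/M_\theta(\widetilde{\mathbf X}_t)$ and $\widetilde e_t=\widetilde e_t(\theta_0)$. For $t>k^*$, (4) gives
$$|\widehat e_t(\theta)-\widetilde e_t(\theta)|\le C\Delta'_t\big(1+|\xi_t|+|\widetilde e_t(\theta)|\big),\qquad\Delta'_t=\Delta_t+\Delta(\mathbf X_t,\widetilde{\mathbf X}_t).$$
By (6) and Lemma 4.1(ii), $\sup_{t>k^*+v_n}\Delta_t'\to0$ in probability. For $h>0$, define the stationary ergodic sequence
$$Z_t^h=\sup_{\|\theta-\theta_0\|\le h}|\widetilde e_t(\theta)-\widetilde e_t|+h\Big(1+|\xi_t|+\sup_\theta|\widetilde e_t(\theta)|\Big).$$
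As $h\downarrow0$, $Z_0^h$ decreases to 0 almost surely and in $L^2$. By Lemma 4.2(ii), for fixed $h$ and $i$, with probability tending to 1,
$$|\widehat e_t(\theta)-\widetilde e_t|\le Z_t^h\ \text{ and }\ |\widehat\phi_i^{\,t}-\phi_i(\widetilde{\mathbf X}_t)|\le h\qquad\text{for all }\theta\in\widehat\Theta_n,\ t>k^*+v_n. \tag{10}$$

(i) Here $E\widetilde e_0^{\,2}=1-\delta$. Put $y_t=1-(|\widetilde e_t|+Z_t^h)^2$ and
$$\psi_K(y)=\inf_{R\ge K}R\big((1+py/R)_+^{1/p}-1\big).$$
Then $|\psi_K(y)|\le p|y|$, and $\psi_K(y)\to y$ as $K\to\infty$. Given $\delta'\in(0,\delta)$, we can thus fix $h$ and $K$ with $E\psi_K(y_0)>\delta'$.

Let $R_t=V_t(\theta)^{1/p}$. On the event (10), for $\theta$ and $t$ as there,
$$R_{t-1}\ge K\ \Longrightarrow\ R_t\ge R_{t-1}+\psi_K(y_t).$$
Let $k_0$ be the first time $k\ge k^*+v_n$ with $A_k>0$. Then $k_0\le k^*+2v_n$, and $R_{k_0}\ge v_n^{1/(2p)}$ for every $\theta$. Put $S_i=\sum_{t=k_0+1}^{k_0+i}\psi_K(y_t)$. The law of $(S_i)_{i\ge0}$ does not depend on $n$, and $S_i/i\to E\psi_K(y_0)>\delta'$ almost surely. In particular, $\inf_iS_i\ge K-v_n^{1/(2p)}$ with probability tending to 1.

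On these events, induction gives $R_{k_0+i}\ge R_{k_0}+S_i\ge K$ for all $i$ and all $\theta\in\widehat\Theta_n$. Take $i=\lceil b(u)n^{1/p}/\delta'\rceil$. Since $b$ is continuous, $S_i>n^{1/p}b((k_0+i)/n)$ with probability tending to 1, and then $\tau(n)\le k_0+i$. Choosing $\delta'$ close to $\delta$ proves (i).

(ii) Let $\mu=(f_1-f_0)/M_0$ and $\rho=M_1/M_0$, evaluated at $\widetilde{\mathbf X}_0$. For an $\mathcal F_{-1}$-measurable angle $\phi$, the conditional mean of $(\widetilde e_0\cos\phi+\sin\phi)^2$ is the quadratic form of
$$\begin{pmatrix}\mu^2+\rho^2&\mu\\ \mu&1\end{pmatrix}$$
at $(\cos\phi,\sin\phi)$. The largest eigenvalue is at least 1, and it exceeds 1 if $\mu\ne0$ or $\rho>1$. Since the change is not a volatility drop, this happens with positive probability, by Lemma 4.1(iii).

Approximate the angle of a leading eigenvector by the $\phi_i$. By dominated convergence, there is an $i$ such that $EW_0^2>1$, where $W_t=|\widetilde e_t\cos\phi_i(\widetilde{\mathbf X}_t)+\sin\phi_i(\widetilde{\mathbf X}_t)|$. Fix $h$ with $E(W_0-2Z_0^h)_+^2>1$. For $j$ large enough, dominated convergence gives
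$$E\log\big(1-2^{-j}+2^{-j}(W_0-2Z_0^h)_+^2\big)>0.$$
On the event (10), we have $|\widehat e_t(\theta)\cos\widehat\phi_i^{\,t}+\sin\widehat\phi_i^{\,t}|\ge W_t-2Z_t^h$. Consider the product in $G_k$ with these $i,j$ and with $\ell=k^*+v_n$. By the ergodic theorem, with probability tending to 1 it exceeds $\ell^2$ after $O(\log n)$ steps, simultaneously for all $\theta\in\widehat\Theta_n$. ∎

### Proof of Corollary 3.1

Choose $b$ satisfying B with $c_p\int_1^\infty b^{-p}\le\alpha$. Use the boundary $(\widehat\kappa_n-1)_+^{1/p}\,b$, and stop at $n+1$ if $\widehat\Theta_n$ is empty. A regular noise has $E|\xi_0|^r>1$. By Lemma 4.2(ii), with probability tending to 1 the boundary lies between the two deterministic boundaries $(1\pm\varepsilon)(E|\xi_0|^r-1)^{1/p}\,b$. The stopping time is monotone in the boundary. Theorem 3.1 with $\varepsilon\to0$ gives the level. Theorem 3.2, applied along subsequences on which $k^*/n$ converges, gives the delay. ∎

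### Proof of Theorem 3.3

Write $\delta=\delta(\eta)$.

**Upper bound.** Take any $b_0>\delta\Lambda$. Let $b=b_0$ on $[1,1+T]$, and let $b$ grow so fast afterwards that $c_p(\kappa-1)\int_1^\infty b^{-p}<\alpha$. Theorem 3.1 gives the first condition in (3) for large $n$. Theorem 3.2(i), applied along subsequences of worst change times, gives the second with $m=\lceil(1+\varepsilon)b_0n^{1/p}/\delta\rceil$. Let $\varepsilon\downarrow0$ and $b_0\downarrow\delta\Lambda$.

**Lower bound.** Let $c>\liminf_n d_n(\alpha)/n^{1/p}$ and $m=\lfloor cn^{1/p}\rfloor$. Along a subsequence, some stopping times $\tau$ satisfy (3). All limits in $n$ below are taken along this subsequence. Put
$$s=\alpha^{1/p},\qquad N=\lfloor Tn\rfloor,\qquad L=2n+N,\qquad w_i=\frac{\delta\,(i+sm)}{p-1}\quad(1\le i\le m).$$
For large $n$, all $w_i\ge1$. Let $\nu>0$ be a constant, to be chosen in Step 5.

**Step 1: the noise.** Take three independent iid sequences: $\eta$, uniform variables $U_t$ on $[0,1]$, and marks placed at each integer with probability $\nu/n$. Let $(\mathcal F_t)$ be the filtration that they generate.

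For $k\in\mathbb Z$, let $Y^k$ be the process with noise $\eta$ and a change at $k$. For $1\le i\le m$, put
$$\rho_{k,i}=\frac{M_1}{M_0}(\mathbf Y^k_{k+i}),\qquad\lambda_{k,i}=\frac{1-\rho_{k,i}^2}{w_i}.$$
Let $I_k=\min\{1\le i\le m:U_{k+i}\le\lambda_{k,i}\}$, with $\min\emptyset=\infty$. For $t=k+i>k-L$, define
$$\zeta_t^k=\begin{cases}\eta_t&\text{if } i\le0,\\ \rho_{k,i}\,\eta_t&\text{if } 1\le i\le m\text{ and }i<I_k,\\ (\rho_{k,i}^2+w_i)^{1/2}\operatorname{sign}\eta_t&\text{if } i=I_k,\\ \operatorname{sign}\eta_t&\text{if } i>\min(I_k,m).\end{cases}$$
Finally, set $\xi_t=\zeta_t^k$, where $k-L$ is the last mark strictly before $t$. In words, each mark starts a Gaussian run of length $L$, followed by a quiet period that a shock may interrupt.

The noise $\xi$ is a time-invariant function of an iid sequence, so it is stationary and ergodic. It is conditionally symmetric given $\mathcal F_{t-1}$. Its conditional variance is $\rho_{k,i}^2+\lambda_{k,i}w_i=1$ in a quiet period, and is clearly 1 elsewhere. Thus (2) holds.

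**Step 2: the time of the shock.** The law of $(\rho_{k,i})_i$ does not depend on $k$. By (4), Lemma 4.1(ii) and the ergodic theorem,
$$\max_{i\le m}\Big|\sum_{j=1}^i(1-\rho_{k,j}^2-\delta)\Big|=o_P(m).$$
The weights $1/w_i$ are decreasing and $O(1/m)$. Summation by parts gives $\sum_{i\le um}\lambda_{k,i}\to(p-1)\log(1+u/s)$ in probability, for $0\le u\le1$. Since $\sum_i\lambda_{k,i}^2=O(1/m)$,
$$P(I_k>um\mid\eta)=\prod_{i\le um}(1-\lambda_{k,i})\longrightarrow\Big(\frac s{u+s}\Big)^{p-1}\quad\text{in }L^1,\text{ uniformly in }k. \tag{11}$$

**Step 3: the moment.** On $[0,1]$, (11) shows that the law of $I_k/m$ converges weakly to the measure with density $(p-1)s^{p-1}(u+s)^{-p}$. Therefore
$$m^{-p}E\big[(1+w_{I_k})^p;\ I_k\le m\big]\longrightarrow\int_0^1\Big(\frac{\delta(u+s)}{p-1}\Big)^p\frac{(p-1)s^{p-1}}{(u+s)^p}\,du=\frac{\delta^ps^{p-1}}{c_p}.$$
The marks are independent of the sequences $\zeta^k$. Summing over the position of the last mark before 0, we obtain
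$$E|\xi_0|^r\le1+\frac\nu n\Big((L+m)\kappa_0+E\big[(1+w_{I_0})^p;\ I_0\le m\big]\Big)\longrightarrow1+\nu\Big((2+T)\kappa_0+\frac{(c\delta)^ps^{p-1}}{c_p}\Big). \tag{12}$$

**Step 4: false alarms.** Let $X$ have noise $\xi$ and no change. For $n<k\le n+N$, let $\mathcal E_k$ be the event that $k-L$ is marked and that $(k-L,k+m)$ contains no mark. These events are disjoint because $N<L$, and
$$P(\mathcal E_k)\ge\frac\nu n\Big(1-\frac{\nu(L+m)}n\Big).$$

Let $X'$ be the process of Lemma 4.3 with $\xi^\circ=\eta$, $Y=Y^k$ and $B=L-k\ge n$. By that lemma and (3),
$$P\{\tau(X')\le k+m\}\ge1-\alpha-o(1),$$
uniformly in $k$. On $\mathcal E_k\cap\{I_k=\infty\}$, the processes $X$ and $X'$ coincide up to time $k+m$.

The process $X'$ involves neither the marks at times $\ge k-L$ nor the $U_t$ with $t>k-L$. Hence
$$P(\mathcal E_k,\ \tau(X)<\infty)\ge P(\mathcal E_k)\,E\Big[\mathbf 1\{\tau(X')\le k+m\}\prod_{i\le m}(1-\lambda_{k,i})\Big].$$
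Summing over $k$ and using (11) with $u=1$ gives
$$\liminf_n P_\infty^\xi\{\tau<\infty\}\ge T\nu\,\big(1-(2+T)\nu\big)(1-\alpha)\Big(\frac s{1+s}\Big)^{p-1}. \tag{13}$$

**Step 5: conclusion.** Choose $\nu=(1+Qs)s/T$ with $Q=p+1+2/T$. Since $\alpha=s^p$ and $p\ge2$, the right side of (13) equals $\alpha(1+s+O(s^2))$. It exceeds $\alpha$ when $s\le s_0$, for some $s_0=s_0(p,T)>0$.

For such $s$, (3) forces $\xi\notin\mathcal S(\kappa)$ for large $n$. The limit in (12) is then at least $\kappa$. Since $\nu s^{p-1}=(1+Qs)\alpha/T$, this reads
$$\Big(\frac c\Lambda\Big)^p\ge\frac{1-\nu(2+T)\kappa_0/(\kappa-1)}{1+Qs}\ge1-C_*s.$$
Thus $c\ge(1-C_*s)\Lambda$. Taking $C_*\ge1/s_0$ makes the bound trivial for $s>s_0$. ∎

### Proof of Theorem 3.4

We insert quiet periods on a sequence of increasing scales. Let $\varepsilon_j=2^{-j}\varepsilon_0$, with $\varepsilon_0\in(0,1)$ so small that $\kappa_0\prod_{j\ge1}(1+\varepsilon_j^2)\le\kappa$.

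**Step 1: the noise.** For integers $n_j$ chosen in Step 2, put $m_j=\lfloor\varepsilon_jn_j^{1/p}\rfloor$ and $\lambda_j=\varepsilon_j/m_j$. At scale $j$, mark each integer with probability $\varepsilon_j/n_j$, and take uniform variables $U_t^j$ on $[0,1]$. All these variables and the $\eta_t$ are independent. Let $(\mathcal F_t)$ be their filtration.

Scale $j$ is *active* at time $t$ if it has a mark in $[t-m_j,t-1]$. Put $\sigma_{j,t}=1$ if it is inactive, and otherwise
$$\sigma_{j,t}=\big(\rho^2+(1-\rho^2)\lambda_j^{-1}\mathbf 1\{U_t^j\le\lambda_j\}\big)^{1/2}.$$
Then $E(\sigma_{j,t}^2\mid\mathcal F_{t-1})=1$ and $\rho^2\le\sigma_{j,t}^2\le1/\lambda_j$. Scale $j$ is active at $t$ with probability at most $\varepsilon_jm_j/n_j\le\varepsilon_j$. Consequently,
$$E\sigma_{j,t}^r\le1+\frac{\varepsilon_jm_j}{n_j}\lambda_j^{1-p}\le1+\varepsilon_j^2 .$$
Define
$$\xi_t^{(j)}=\eta_t\prod_{i\le j}\sigma_{i,t},\qquad\xi_t=\eta_t\prod_{i\ge1}\sigma_{i,t}.$$
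Each $\xi^{(j)}$, $j\ge0$, belongs to $\mathcal S_0$. The set of scales active at $t$ is $\mathcal F_{t-1}$-measurable and almost surely finite, and the factors are conditionally independent given $\mathcal F_{t-1}$. So $\xi$ satisfies (2). It is stationary and ergodic, as a time-invariant function of an iid sequence. It is regular because it is conditionally a Gaussian scale mixture. By Fatou's lemma, $E|\xi_0|^r\le\kappa$.

**Step 2: choice of the scales.** Suppose that $n_1,\dots,n_{j-1}$ are chosen. Choose $B_j$ so that the bound of Lemma 4.3, with $\underline\sigma=\rho^{j-1}$, is at most $\varepsilon_j$. Write $H_j=\lceil n_j/\varepsilon_j^2\rceil$, and choose $n_j$, larger than its predecessors, such that:

- (a) $n_j>B_j$ and $m_j\ge1$;
- (b) $P_k^{\xi^{(j-1)}}\{\tau_{n_j}\le k+m_j\}\ge1-\varepsilon_j$ for all $n_j<k\le H_j$;
- (c) $(B_i+H_i+m_i)\,m_j/n_j\le1$ for all $i<j$.

Condition (b) holds for large $n_j$. Indeed, $\xi^{(j-1)}$ is a fixed element of $\mathcal S_0$, and the hypothesis applies to the sequence of worst change times.

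**Step 3: false alarms.** Let $X$ have noise $\xi$ and no change. Fix $j$, and let $J$ be the first mark of scale $j$ at a time $\ge-B_j$. By (a), $P\{J\le n_j\}\le2\varepsilon_j$. Also $P\{J>H_j\}\le e^{-1/\varepsilon_j}\le\varepsilon_j$.

For $n_j<k\le H_j$, let $X'^{\,k}$ be the process of Lemma 4.3 with $\xi^\circ=\xi^{(j-1)}$, $B=B_j$ and change time $k$. It does not involve the marks of scale $j$ at times $\ge-B_j$, so it is independent of $J$. By (b) and the choice of $B_j$,
$$P\big\{n_j<J\le H_j,\ \tau_{n_j}(X'^{\,J})\le J+m_j\big\}\ge(1-2\varepsilon_j)\,P\{n_j<J\le H_j\}\ge1-5\varepsilon_j.$$

On $\{n_j<J\le H_j\}$, the processes $X$ and $X'^{\,J}$ coincide up to time $J+m_j$, unless one of the following occurs:

1. scale $j$ has a mark in $[-B_j-m_j,-B_j-1]$;
2. $U_t^j\le\lambda_j$ for some $t\in(J,J+m_j]$;
3. some scale $i>j$ is active at a time in $(-B_j,H_j+m_j]$.

The first two events each have probability at most $\varepsilon_j$. By (c), the third has probability at most $\sum_{i>j}\varepsilon_i=\varepsilon_j$. Therefore $P^\xi_\infty\{\tau_{n_j}<\infty\}\ge1-8\varepsilon_j$, which tends to 1. ∎

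## References

[1] Bahadur, R. R. and Savage, L. J. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27 (1956).

[2] Bardet, J.-M. and Kengne, W. Monitoring procedure for parameter change in causal time series. *J. Multivariate Anal.* 125 (2014); arXiv:1209.4746.

[3] Bardet, J.-M. and Wintenberger, O. Asymptotic normality of the quasi-maximum likelihood estimator for multidimensional causal processes. *Ann. Statist.* 37 (2009).

[4] Bastian, P. and Kutta, T. TWIN: Two window inspection for online change point detection. arXiv:2510.11348.

[5] Berkes, I., Gombay, E., Horváth, L. and Kokoszka, P. Sequential change-point detection in GARCH(p,q) models. *Econometric Theory* 20 (2004).

[6] Bierens, H. J. Consistent model specification tests. *J. Econometrics* 20 (1982).

[7] Chow, Y. S. A martingale inequality and the law of large numbers. *Proc. Amer. Math. Soc.* 11 (1960).

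[8] Chu, C.-S. J., Stinchcombe, M. and White, H. Monitoring structural change. *Econometrica* 64 (1996).

[9] Doukhan, P. and Wintenberger, O. Weakly dependent chains with infinite memory. *Stochastic Process. Appl.* 118 (2008).

[10] Drost, F. C. and Nijman, T. E. Temporal aggregation of GARCH processes. *Econometrica* 61 (1993).

[11] Dubins, L. E. and Gilat, D. On the distribution of maxima of martingales. *Proc. Amer. Math. Soc.* 68 (1978).

[12] Escanciano, J. C. Quasi-maximum likelihood estimation of semi-strong GARCH models. *Econometric Theory* 25 (2009).

[13] Fan, Y., Jiao, Z. and Wang, R. Testing the mean and variance by e-processes. *Biometrika* 112 (2025).

[14] Kutta, T. and Dörnemann, N. Monitoring time series with short detection delay. *Electron. J. Stat.* 19 (2025).

[15] Lai, T. L. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44 (1998).

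[16] Lee, S.-W. and Hansen, B. E. Asymptotic theory for the GARCH(1,1) quasi-maximum likelihood estimator. *Econometric Theory* 10 (1994).

[17] Lesigne, E. and Volný, D. Large deviations for martingales. *Stochastic Process. Appl.* 96 (2001).

[18] Page, E. S. Continuous inspection schemes. *Biometrika* 41 (1954).

[19] Shin, J., Ramdas, A. and Rinaldo, A. E-detectors: a nonparametric framework for sequential change detection. arXiv:2203.03532.

[20] Tang, E. Y. N., Chen, Y., Li, M. and Yu, Y. Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.

[21] Yu, Y., Madrid Padilla, O. H., Wang, D. and Rinaldo, A. A note on online change point detection. *Sequential Anal.* 42 (2023).
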